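# The Power of Possibilistic Non-Clausal Resolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Imaz formulated non-clausal (NC) unit-resolution in a clausal-like way, acting on one literal occurrence at a time. He proposed extending it to a full NC resolution that would improve on Murray's rule, which acts on all occurrences of a proposition. We carry out this extension and determine its strength, for formulas in negation normal form written as trees.

*Firstly*, we define the calculus $\mathcal{NR}_\Sigma$. It consists of one clausal-like resolution rule, the possibilistic conjunction rule, the merging of repeated disjuncts and the tautologies $P\vee\neg P$. We prove that $\mathcal{NR}_\Sigma$ is polynomially equivalent to Frege systems.

*Secondly*, we prove that putting Murray's rule in place of the clausal-like rule causes an exponential loss. Explicit clausal bases of size $N$ have polynomial refutations in $\mathcal{NR}_\Sigma$, but need size $2^{N^{\Omega(1)}}$ after the replacement. No bound is placed on the nesting or reuse of derived formulas.

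*Thirdly*, we prove the same lower bound for $\mathcal{NR}_\Sigma$ without the tautologies, even when all lattice laws are available for simplification.

**Keywords:** *Possibilistic Logic; Non-Clausal; Resolution; Frege Systems; Proof Size; Lower Bounds.*

## 1 Introduction

Non-clausal reasoning rests on the expectation that nested formulas allow shorter deductions than clauses do. Imaz [15] developed it for possibilistic logic through the Horn-NC bases and a unit-resolution calculus $\mathcal{UR}_\Sigma$ that solves them in polynomial time. He proposed building a full NC resolution on the same pattern, and expected it to avoid the weaknesses of the functional-like rule of Murray [18].

Two questions decide what this programme can achieve. How strong is clausal-like NC resolution? Does it differ from Murray's rule in more than presentation? We answer both in terms of proof size.

**Firstly**, we extend the unit rule to two arbitrary premises: choose two complementary literal occurrences, delete them, and take the disjunction of what remains. The resulting calculus $\mathcal{NR}_\Sigma$ has no new propositions, no rule introducing an arbitrary formula and no distributive law. Nevertheless, it is polynomially equivalent to Frege systems (Theorem 3.2). It therefore polynomially simulates clausal resolution applied after the Tseitin transformation, and it is exponentially stronger on the pigeonhole principle [7, 14].

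**Secondly**, we keep every other rule and use Murray's resolution rule instead. This calculus is still strong: it has short refutations of parity formulas that are hard for bounded-depth Frege systems (Example 4.2). We prove that it is exponentially weaker than $\mathcal{NR}_\Sigma$, already on clausal inputs (Theorem 3.7).

**Thirdly**, we show that the tautologies $P\vee\neg P$ cannot be dropped without an exponential loss. In clausal resolution they can always be discarded.

The simulation has a short proof, and most of the paper concerns the lower bounds. We compress a refutation into logarithmically many local reductions between shallow formulas. We then exclude such reductions by reading formulas as electrical networks whose resistances are almost commuting matrices.

Section 2 gives background. Section 3 defines the calculi and states the theorems, and Section 4 gives examples. Sections 5 and 6 prove the upper and lower bounds. Sections 7 and 8 discuss related work and conclude. The matrix argument is in Section 9.

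## 2 Non-Clausal and Possibilistic Logic

**Definition 2.1.** NC formulas are built from literals, $\bot$ and $\top$ by $\wedge$ and $\vee$. The size $|\varphi|$ is the number of leaves of the tree of $\varphi$, and $\overline\varphi$ is its De Morgan dual. A context $\Pi[\cdot]$ is a formula with exactly one hole.

Unless stated otherwise, formulas are taken up to associativity and commutativity, and constants are simplified away.

**Definition 2.2.** A possibilistic base $\Sigma$ is a finite set of pairs $\langle\varphi:\alpha\rangle$, with $\varphi$ constant-free and $\alpha\in(0,1]$. The cut $\Sigma_{\ge\alpha}$ is the set of formulas of weight at least $\alpha$. The degree $\mathrm{Inc}(\Sigma)$ is the largest $\alpha$ for which $\Sigma_{\ge\alpha}$ is inconsistent, or $0$ if there is none [11].

A derivation is a sequence of formulas, each of which may be used any number of times. Its size is the sum of their sizes. A refutation is a derivation of $\bot$.

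Frege systems are polynomially equivalent to the following sequent calculus [9, 17]. Sequents are finite sets of constant-free NC formulas, read as disjunctions. The initial sequents are the input formulas and all $\{\varphi,\overline\varphi\}$. The rules are weakening and
$$\frac{\Delta,\varphi,\psi}{\Delta,\varphi\vee\psi}\qquad\frac{\Delta,\varphi\quad\Delta,\psi}{\Delta,\varphi\wedge\psi}\qquad\frac{\Delta,\varphi\quad\Delta,\overline\varphi}{\Delta}.$$

## 3 Possibilistic NC Resolution

### 3.1 The Calculus $\mathcal{NR}_\Sigma$

**Definition 3.1.** $\mathcal{NR}_\Sigma$ has the following rules, where $\ell$ is a literal.

- *NCR:* $\langle\Pi[\ell]:\alpha\rangle,\ \langle\Xi[\neg\ell]:\beta\rangle\ \vdash\ \langle\Pi[\bot]\vee\Xi[\bot]:\min\{\alpha,\beta\}\rangle$.
- *MinD:* $\langle\varphi:\alpha\rangle,\langle\psi:\beta\rangle\vdash\langle\varphi\wedge\psi:\min\{\alpha,\beta\}\rangle$, and $\langle\varphi\wedge\psi:\alpha\rangle\vdash\langle\varphi:\alpha\rangle$.
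- *Merge:* $\langle\varphi\vee\psi\vee\psi:\alpha\rangle\vdash\langle\varphi\vee\psi:\alpha\rangle$, where $\varphi$ may be $\bot$.
- *Taut:* $\vdash\langle P\vee\neg P:1\rangle$, for each proposition $P$ of $\Sigma$.

When the first premise is the unit $\ell$, NCR is the rule $UR_\Sigma$ of [15]. Indeed, propagating $\bot$ removes the sub-formula conjunctively linked to $\neg\ell$. On clauses, NCR is ordinary possibilistic resolution. Both directions of MinD also appear in [15].

**Theorem 3.2.** *For every base $\Sigma$ and every $\alpha\in(0,1]$, the following can be transformed into each other in polynomial time:*

1. *a Frege refutation of $\Sigma_{\ge\alpha}$;*
2. *an $\mathcal{NR}_\Sigma$ derivation of $\langle\bot:\beta\rangle$ for some $\beta\ge\alpha$.*

*In particular, if $\mathrm{Inc}(\Sigma)>0$, it is the largest weight with which $\bot$ is derivable.*

*Proof.* See Section 5. ∎

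### 3.2 Murray's Rule and the Lattice Calculus

Our hard bases have all weights equal to $1$, so we omit weights here.

**Definition 3.3.** $\mathcal{MR}_\Sigma$ is $\mathcal{NR}_\Sigma$ with NCR replaced by Murray's rule
$$\varphi,\ \psi\ \vdash\ \varphi|_{P=0}\vee\psi|_{P=1}.$$
It may also merge repeated disjuncts or conjuncts at any depth.

Both lower bounds will follow from one bound for a more liberal calculus. Write $\varphi\le\psi$ if this inequality holds in all bounded lattices, with the literals read as independent variables. This order includes idempotence, absorption and weakening at any depth. It does not include distributivity.

Write $\varphi\setminus\ell$ for the result of replacing every occurrence of $\ell$ by $\bot$, leaving the occurrences of $\neg\ell$ untouched.

**Definition 3.4.** The calculus $\mathcal{LAT}$ has one rule. Let $K$ be the conjunction of the input and all formulas derived so far. Then $\varphi$ may be derived if, for some proposition $P$,
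$$K\setminus P\le\varphi\qquad\text{and}\qquad K\setminus\neg P\le\varphi .$$

**Proposition 3.5.** *NCR, MinD, Merge, Murray's rule and the passage from $\varphi$ to any $\psi\ge\varphi$ are steps of $\mathcal{LAT}$. So is each conclusion of the unit, local-unit and hyper-unit resolution rules of [15].*

*Proof.* Monotonicity gives $K\setminus\ell\le K$, which covers the rules without a pivot. For NCR we have $K\setminus\ell\le\Pi[\bot]$ and $K\setminus\neg\ell\le\Xi[\bot]$. For Murray's rule we have $K\setminus P\le\varphi|_{P=0}$ and $K\setminus\neg P\le\psi|_{P=1}$.

The unit rules delete occurrences of $\neg\ell$ inside a conjunction that has $\ell$ as a conjunct. In $K\setminus\neg\ell$ these occurrences are already deleted. In $K\setminus\ell$ the whole conjunction is $\bot$. ∎

### 3.3 The Hard Bases

Let $L$ be a large integer. Let $\Gamma$ be the group of symmetries of the grid $\mathbb Z^3$ generated by
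$$(x,y,z)\mapsto(x+L,y,z),\qquad(x,y,z)\mapsto(x,y+L,z),\qquad(x,y,z)\mapsto(y,x,z+L).$$
The quotient $\mathcal M=\mathbb Z^3/\Gamma$ has $L^3$ vertices, $3L^3$ edges and $3L^3$ unit squares. Orient its edges and squares arbitrarily. The boundary $\partial q$ of a square $q$ is an integer vector indexed by edges, with four entries $\pm1$.

Call $q$ *marked* if it is the image of some $[0,1]^2\times\{z\}$. Put $b_q=1$ if $q$ is marked, and $b_q=0$ otherwise.

**Definition 3.6.** The formula $F_L$ has a proposition $P_{e,a}$ for each edge $e$ and each $a\in\mathbb Z_{20}$. Its clauses are:

1. $\bigvee_aP_{e,a}$, for every edge $e$;
2. $\bigvee_{e\in q}\neg P_{e,a_e}$, for every square $q$ and all values $(a_e)_{e\in q}$ such that
$$\sum_{e\in q}(\partial q)_e\,a_e-10b_q\notin\{-3,\dots,3\}\pmod{20}.$$

The base $\Sigma_L$ gives every clause weight $1$. Its size is $\Theta(L^3)$.

**Theorem 3.7.** *There is a constant $\delta>0$ such that, for all large $L$:*

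1. *$\Sigma_L$ has an $\mathcal{NR}_\Sigma$ refutation of size $L^{O(1)}$.*
2. *Every $\mathcal{MR}_\Sigma$ refutation of $\Sigma_L$ has size at least $2^{L^\delta}$.*
3. *Every $\mathcal{LAT}$ refutation of $\Sigma_L$ has size at least $2^{L^\delta}$. In particular, this holds for $\mathcal{NR}_\Sigma$ without Taut.*

*Proof.* See Section 5 for (1), and Section 6 for (2) and (3). ∎

## 4 Illustrative Examples

**Example 4.1.** Taut and MinD give $(P\vee\neg P)\wedge(Q\vee\neg Q)$. Resolving its $\neg P$ against the $P$ of $P\vee\neg P$ gives
$$\big(P\wedge(Q\vee\neg Q)\big)\vee\neg P .$$
Doing the same with $Q$ gives $(P\wedge Q)\vee\neg P\vee\neg Q$. Thus resolving against a tautology moves a literal out of a conjunction. Murray's rule returns $\top$ on the same premises. □

**Example 4.2.** Take a connected graph of bounded degree with $n$ vertices. Its Tseitin formula has one proposition per edge and prescribes the parity of the edges at each vertex, with odd total. On suitable graphs, bounded-depth Frege refutations of these formulas are exponential [3]. We give polynomial refutations in $\mathcal{MR}_\Sigma$ without Taut.

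By cutting a spanning tree, split the vertex set recursively into two connected parts, to depth $O(\log n)$. For a part $U$ and a set $Y$ of edges leaving $U$, define a formula $X(U,Y,b)$ saying that $Y$ has parity $b$. For a single vertex, use the usual clausal formula. For $U=U_1\cup U_2$, split $Y$ accordingly and put
$$X(U,Y,b)=\bigvee_{c\in\{0,1\}}X(U_1,Y_1,c)\wedge X(U_2,Y_2,b\oplus c).$$
These formulas have polynomial size. Setting $e\in Y$ to $c$ turns $X(U,Y,b)$ into $X(U,Y-e,b\oplus c)$.

We derive the formula for each part, with all its outgoing edges and its prescribed parity. Conjoin the formulas of $U_1$ and $U_2$. Then resolve the result with itself on each edge between $U_1$ and $U_2$ in turn, merging after every step. At most two cases remain at each step, and the final result is the formula of $U$. For the whole graph it is $\bot$. □

## 5 Equivalence of $\mathcal{NR}_\Sigma$ with Frege Systems

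**Lemma 5.1.** *From constant-free $\Pi[\varphi]$ and $\Xi[\overline\varphi]$, the rules NCR and Merge derive $\Pi[\bot]\vee\Xi[\bot]$ in polynomial size.*

*Proof.* Let $\Theta,\Delta$ be finite sets of formulas, read as disjunctions. By induction on $\varphi$ we derive
$$(\Theta\cup\Delta)\vee\Pi[\bot]\vee\Xi[\bot]\qquad\text{from}\qquad\Theta\vee\Pi[\varphi]\ \text{ and }\ \Delta\vee\Xi[\overline\varphi].$$
If $\varphi$ is a literal, apply NCR and merge.

Otherwise, by symmetry, $\varphi=\varphi_1\wedge\varphi_2$. We have $\Pi[\bot\wedge\varphi_2]=\Pi[\bot]$ and $\Xi[\bot\vee\overline{\varphi_2}]=\Xi[\overline{\varphi_2}]$. So the hypothesis for $\varphi_1$ gives
$$(\Theta\cup\Delta)\vee\Pi[\bot]\vee\Xi[\overline{\varphi_2}].$$
After at most one merge this is $\Delta'\vee\Xi[\overline{\varphi_2}]$, where $\Delta'=\Theta\cup\Delta\cup\{\Pi[\bot]\}$. Apply the hypothesis for $\varphi_2$ to this formula and the first premise. The result is $\Delta'\vee\Pi[\bot]\vee\Xi[\bot]$, and at most one merge finishes.

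There is one NCR step per leaf of $\varphi$. Starting from empty $\Theta,\Delta$, each level of the recursion adds one side formula, no larger than an original premise. Hence the total size is polynomial. ∎

**Lemma 5.2.** *For every constant-free $\varphi$ over the propositions of $\Sigma$, $\mathcal{NR}_\Sigma$ derives $\langle\varphi\vee\overline\varphi:1\rangle$ in polynomial size.*

*Proof.* For a literal use Taut. Otherwise, by symmetry, $\varphi=\psi\wedge\chi$. Derive $\psi\vee\overline\psi$ and $\chi\vee\overline\chi$ once each, and form their conjunction by MinD.

Apply Lemma 5.1 to the occurrence of $\overline\psi$ in this conjunction and the occurrence of $\psi$ in $\psi\vee\overline\psi$. This gives $(\psi\wedge(\chi\vee\overline\chi))\vee\overline\psi$. Repeating with $\overline\chi$ gives $(\psi\wedge\chi)\vee\overline\psi\vee\overline\chi$. Each sub-formula of $\varphi$ contributes polynomial size. ∎

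*Proof of Theorem 3.2.* Take a sequent refutation of $\Sigma_{\ge\alpha}$, stopped at its first empty sequent. By substitution, we may assume that it uses only propositions of $\Sigma$. We derive the disjunction of each sequent in turn.

- *Initial sequents* are inputs or are given by Lemma 5.2.
- *Cut* is Lemma 5.1 followed by Merge.
- *Weakening* from $\varphi$ to $\varphi\vee\psi$: apply Lemma 5.1 to $\varphi$ and the occurrence of $\overline\varphi$ in $(\overline\varphi\wedge\overline\psi)\vee\varphi\vee\psi$.
- *Disjunction* leaves the formula unchanged.
- *Conjunction*: cut both premises against $(\varphi\wedge\psi)\vee\overline\varphi\vee\overline\psi$.

Repeated members are adjusted by Merge and weakening. All weights used are at least $\alpha$.

Conversely, a derivation of $\langle\bot:\beta\rangle$ depends only on inputs of weight at least $\beta$. Each of its steps has a polynomial Frege derivation. For NCR, one proves $\neg\ell\wedge\Pi[\ell]\to\Pi[\bot]$ by induction on $\Pi$. ∎

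*Proof of Theorem 3.7(1).* Assume $F_L$, and let $a_e$ be the first $a$ for which $P_{e,a}$ holds. For each oriented square let $r_q\in\{-3,\dots,3\}$ be congruent to $\sum_e(\partial q)_ea_e-10b_q$ modulo $20$. Reversing the orientation negates $r_q$. Lift these numbers to $\mathbb Z^3$.

A unit cube has zero or two marked faces. So the sum of $r_q$ over its outward faces is divisible by $20$. Its absolute value is at most $18$, and hence it is $0$.

Let $s_z$ be the sum of $r_q$ over the upward squares of $[0,L]^2\times\{z\}$. Adding the cubes of one layer gives $s_{z+1}=s_z$, since the vertical faces cancel. Exchanging $x$ and $y$ reverses horizontal squares, so $s_L=-s_0$. Therefore $s_0=0$.

However, in $s_0$ all edge values cancel and exactly one square is marked. Thus $s_0\equiv10\pmod{20}$, a contradiction.

Each cube identity involves a constant number of propositions, so it has a constant-size derivation from the clauses. The remaining steps rearrange sums of $O(L^3)$ bounded integers. Frege systems do this in polynomial size, using the addition formulas of Buss [7]. Now apply Theorem 3.2. ∎

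## 6 The Lower Bounds

### 6.1 Tautologies Do Not Help Murray's Rule

**Lemma 6.1.** *An $\mathcal{MR}_\Sigma$ refutation of $F_L$ yields a $\mathcal{LAT}$ refutation that is no larger.*

*Proof.* The sets of literals without a complementary pair, together with the set of all literals, form a lattice under inclusion. Let $\lambda(\varphi)$ be the value of $\varphi$ in this lattice when $\ell$ is read as $\{\ell\}$. Call $\varphi$ *trivial* if $\lambda(\varphi)$ is the top element. Let $t(\varphi)$ result from replacing the maximal trivial sub-formulas by $\top$.

Up to lattice equality, $t$ commutes with every conjunction and with every non-trivial disjunction. Hence it respects associativity, commutativity, merging and the simplification of constants. Moreover, $t(\varphi)\vee t(\psi)\le t(\varphi\vee\psi)$.

Let $\rho$ assign one proposition, and let $\ell\in\lambda(\varphi)$. Induction on $\varphi$ shows two facts:

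- if $\rho$ makes $\ell$ true, then $\varphi|_\rho$ is trivial;
- if $\rho$ does not assign $\ell$, then $\ell\in\lambda(\varphi|_\rho)$.

In the case of a disjunction, use that a complementary pair either remains unassigned or has a true member.

So restrictions of trivial formulas are trivial, and a second induction gives $t(\varphi)|_\rho\le t(\varphi|_\rho)$. Now apply $t$ to the whole refutation. Input clauses are unchanged and Taut axioms become $\top$. Each new conclusion lies above the result of the same rule on the new premises. By Proposition 3.5, all steps belong to $\mathcal{LAT}$. ∎

### 6.2 Ladders

From now on formulas are fixed trees, with leaves labelled by literals or $\bot$. No simplification is implicit.

A *selector* of a formula $G$ picks one child of every $\wedge$-node. A node is *active* if every $\wedge$-node above it picks the child leading to it. The active leaves thus form a clause of the clausal form of $G$. A *query* asks which child is picked at a given node. We call $G$ *$d$-small* if it has depth at most $d$ and at most $2^d$ nodes.

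**Definition 6.2.** A *$d$-reduction* from $G$ to $G'$ consists of the following decision trees. Each makes at most $d$ queries to an arbitrary selector $\sigma$ of $G$.

- For every $\wedge$-node of $G'$, a tree picks one of its children. These choices define a selector $\sigma'$ of $G'$.
- For every literal leaf of $G'$, a tree is given with this property: whenever the leaf is active under $\sigma'$, it outputs a leaf of $G$ that has the same label and is active under $\sigma$.

**Definition 6.3.** A *$d$-ladder* for a clausal formula $F$ is a sequence $G_0,\dots,G_k=F$ of $d$-small formulas, with $k\le d$. Here $G_0$ is a disjunction of formulas $P\wedge\neg P$, and each $G_i$ has a $d$-reduction to $G_{i+1}$.

**Proposition 6.4.** *If a clausal formula $F$ has a $\mathcal{LAT}$ refutation of size $S$, it has a $d$-ladder with $d=(\log(S+|F|))^{O(1)}$.*

**Proposition 6.5.** *Every $d$-ladder for $F_L$ has $d=\Omega(L^{1/32})$.*

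These two propositions give Theorem 3.7(3), and Lemma 6.1 then gives Theorem 3.7(2). We prove Proposition 6.4 next and Proposition 6.5 in Section 9.

### 6.3 From Refutations to Ladders

Let $A,B$ be formulas with binary connectives and at most $n$ leaves each. A *position* is a pair $(a,b)$ of a node of $A$ and a node of $B$. Its *time* is the sum of their depths.

A *Whitman tree* for $(A,B)$ derives the pair of roots by the following rules.

- *Left rules.* Derive $(a_1\wedge a_2,b)$ from one $(a_i,b)$. Derive $(a_1\vee a_2,b)$ from both.
- *Right rules.* Derive $(a,b_1\vee b_2)$ from one $(a,b_i)$. Derive $(a,b_1\wedge b_2)$ from both.
- *Identity axiom.* Derive $(a,b)$ if both are leaves with the same label.
- *Paid axiom.* Derive $(a,b)$ if $a$ is a leaf. The axiom *pays* the label of $a$.

Whitman's solution of the word problem for free lattices [22], with a least element added, says that $A\le B$ exactly when some such tree pays only $\bot$. Hence, if $A\setminus\ell\le B$, some Whitman tree for $(A,B)$ pays only $\ell$ and $\bot$.

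Fix a Whitman tree, a leaf $x$ of $A$ and a leaf $y$ of $B$. The positions of the tree that lie at or above $(x,y)$ in both coordinates form an initial part of one branch. We call it the *play* towards $(x,y)$.

A *probe* $(x,y,i)$ returns the position of time $i$ in this play, together with the inference used there, or reports that there is none. Below, *few* means $(\log n)^{O(1)}$.

**Lemma 6.6.** *There is a $(\log n)^{O(1)}$-small formula $G(A,B)$ with the following properties.*

1. *Every selector encodes a Whitman tree for $(A,B)$. Its active literal leaves correspond, with the same labels, to the axioms that pay literals.*
2. *Few queries suffice to answer a probe and, if it returns a paid axiom, to find the corresponding leaf.*
3. *Every Whitman tree is encoded by a selector whose choice at any active node can be computed with few probes.*

*Proof.* At every internal node of $A$ and $B$, call a child with the most leaves *heavy* and the other *light*. A *spine step* goes from a position to the premise of a one-premise rule, or to the heavy premise of a two-premise rule. In a Whitman tree, each position starts a unique sequence of spine steps ending at an axiom. This is its *spine*.

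We define a formula $G(z)$ for each position $z$, and a formula $H(z,z')$ whenever some sequence of spine steps leads from $z$ to $z'$.

- $G(z)=\bigwedge\,(H(z,z')\vee p)$. The conjunction ranges over all such $z'$ and all axioms available at $z'$. Here $p$ is the label paid, or $\bot$ for an identity axiom.
- $H(z,z)=\bot$.
- For a single step, $H(z,z')=\bot$ if the rule has one premise. Otherwise $H(z,z')=G(z'')$, where $z''$ is the light premise.
- For two or more steps, $H(z,z')=\bigwedge_w(H(z,w)\vee H(w,z'))$. Here $w$ ranges over the positions of the middle time, rounded down, for which both parts are defined.

No conjunction is empty, since left rules always lead to a paid axiom. Let $G(A,B)$ be the formula of the root position.

Passing to a light premise at least halves the product of the numbers of leaves under the two coordinates. So the depth is $O(\log^2n)$. The arities are $n^{O(1)}$, so there are $2^{O(\log^3n)}$ nodes.

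(1) A selector specifies a spine, its final axiom and, recursively, a tree for every light premise along the spine.

(2) Any position of a spine is found with $O(\log n)$ queries. Binary search finds the last position of the spine that belongs to the play. If the play continues, it enters a light premise, and we repeat there. This happens $O(\log n)$ times. The search also locates the leaf of a final paid axiom.

(3) The choice at an active $H(z,z')$ needs one probe, towards leaves below $z'$. The choice at an active $G(z)$ needs the end of the spine of $z$. Follow heavy children from the coordinates of $z$ to leaves $x,y$. The spine follows the play towards $(x,y)$ up to its last position, which binary search finds. There the spine ends, or a one-premise rule moves to a light child. In the second case we repeat, at most $O(\log n)$ times. ∎

**Lemma 6.7.** *Whitman trees $\mathcal S$ for $(A,B)$ and $\mathcal T$ for $(B,C)$ determine a Whitman tree for $(A,C)$. A probe of the new tree is answered by few probes of $\mathcal S$ and $\mathcal T$. For each of its paid axioms, few probes find an axiom of $\mathcal S$ or $\mathcal T$ that pays the same label.*

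*Proof.* Start at the three roots. Process triples $(a,b,c)$, with $(a,b)$ in $\mathcal S$ and $(b,c)$ in $\mathcal T$, by the first applicable case.

1. If $\mathcal S$ uses a left rule or a paid axiom, output that inference at $(a,c)$ and continue with its premises.
2. If $\mathcal T$ uses a right rule, output it at $(a,c)$ and continue with its premises.
3. If $b$ is internal, both trees now decompose $b$. One chooses a child $b'$ and the other treats both children. Move to $(a,b',c)$ without output.
4. Otherwise $b$ is a leaf, $\mathcal S$ uses an identity axiom and $\mathcal T$ uses an axiom. Output at $(a,c)$ the same kind of axiom as $\mathcal T$.

The output is a Whitman tree. Every label it pays is paid by $\mathcal S$ in case 1 or by $\mathcal T$ in case 4.

Fix leaves $x$ of $A$ and $y$ of $C$. The processed triples whose outer coordinates lie at or above $x$ and $y$ form a sequence, the *run*. It outputs the play towards $(x,y)$.

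Let $w$ be a leaf of $B$, and consider the plays of $\mathcal S$ towards $(x,w)$ and of $\mathcal T$ towards $(w,y)$. We claim that a node $b$ on the path to $w$ is visited by the run exactly when it occurs in both plays.

This follows by induction along the path. The run enters $b$ at the first positions containing $b$ in the two plays. It follows the first play through its positions containing $b$. Unless it has stopped, it then does the same with the second play. It enters the child of $b$ towards $w$ exactly when both plays do.

Binary search finds the first and last positions containing $b$ in each play. So few probes tell us whether $b$ is visited, which positions are output there, and which child, if any, is entered next.

Now take $w$ at the end of the heavy path from the root of $B$. Binary search finds the last visited node on this path. If the run leaves through a light child, repeat from that child. After $O(\log n)$ rounds we know the whole path of the run in $B$.

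Output times increase along this path. One more binary search therefore finds the output of time $i$, together with the inference of $\mathcal S$ or $\mathcal T$ from which it was copied. ∎

*Proof of Proposition 6.4.* Simplify $\top$ away and omit formulas equal to $\top$. Let $K_0=F$, and let $K_t$ be the conjunction of $F$ and the first $t$ derived formulas. Replace the last $K_t$ by $\bot$, and repeat $\bot$ until the number of steps is a power of two, say $2^h$.

Write each $K_t$ with binary connectives. It has at most $n=S+|F|$ leaves. Every step has a proposition $P_t$ such that
$$K_{t-1}\setminus P_t\le K_t\qquad\text{and}\qquad K_{t-1}\setminus\neg P_t\le K_t .$$
The ladder is
$$G_0=\bigvee_t(P_t\wedge\neg P_t),\qquad G_{j+1}=\bigvee_{0\le i<2^{h-j}}G\big(K_{i2^j},K_{(i+1)2^j}\big)\quad(0\le j\le h),\qquad G_{h+2}=F .$$

*From $G_0$ to $G_1$.* One query gives the selected literal $\ell$ of $P_t\wedge\neg P_t$. Use a fixed Whitman tree for $(K_{t-1},K_t)$ that pays only $\ell$ and $\bot$.

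*From $G_{j+1}$ to $G_{j+2}$, for $j<h$.* Decode two adjacent trees by Lemma 6.6(2), compose them by Lemma 6.7, and encode the result by Lemma 6.6(3). Active nodes and active leaves need few queries. Cut every procedure off at this bound, with a default answer if it fails. This affects only inactive nodes.

*From $G_{h+1}$ to $F$.* A Whitman tree for $(F,\bot)$ descends to one clause of $F$ and pays all its literals. The end of the root spine identifies the clause. Lemma 6.6(2) finds the corresponding leaves. ∎

## 7 Related and Future Work

□ <u>NC resolution.</u> Murray's rule [18] and Traugott's nested resolution [21] are the classical non-clausal rules. The completeness of linear NC resolution is studied in [13]. The occurrence-by-occurrence formulation that we extend is due to Imaz [15]. We know of no earlier comparison of the two formulations by proof size. Formula caching [2] also gains strength by identifying equal restricted formulas, but it works with clausal formulas.

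□ <u>Deep inference.</u> The closest precedents for Theorem 3.2 are the reduction of cut and identity to atomic form by Brünnler and Tiu [5], and the equivalence of their system with Frege systems [6]. Those results use the switch rule, a form of distributivity that $\mathcal{NR}_\Sigma$ does not contain. Jeřábek's theorem [16], read for refutations, removes tautology axioms at quasi-polynomial cost when switch and the structural rules are available. Theorem 3.7 shows that the cost is exponential for $\mathcal{NR}_\Sigma$.

□ <u>Origins of the tools.</u> Lemma 6.7 is a local implementation of the usual cut elimination for lattices, which is close to the composition of strategies in [4]. Its encoding uses repeated halving [19] and heavy paths [20]. Parallel sums of matrices are due to Anderson and Duffin [1]. The locally consistent signs of Section 9 adapt Grigoriev's construction [12], and the exponential weights follow Combes and Thomas [8]. Almost commuting operators were obtained from semidefinite relaxations in [10].

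□ <u>Open directions.</u> Theorem 3.2 concerns the existence of short derivations, and gives no method for finding them. It measures formulas as trees, and we do not determine the strength of the calculus on DAGs. The lower bounds do not cover distributive rewriting or Traugott's rule. The exponent $\delta$ is small and has not been optimized.

## 8 Conclusions

The clausal-like formulation of NC unit-resolution extends to a calculus that certifies inconsistency degrees as concisely as Frege systems do, up to a polynomial. This strength depends on resolving single occurrences and on keeping the tautologies $P\vee\neg P$. Using Murray's rule instead, or dropping the tautologies, causes an exponential loss on explicit clausal bases.

## 9 Proofs of Section 6

It remains to prove Proposition 6.5. Throughout, $L$ is large and
$$R=L^{1/8},\qquad m=\lfloor L/4\rfloor,\qquad\tau=\frac1{2R},\qquad\Lambda=e^{10R},\qquad\varepsilon=e^{-R^4}.$$
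We write $\operatorname{Re}X=(X+X^*)/2$. Inequalities between Hermitian matrices refer to the positive semidefinite order.

### 9.1 The Matrices of Formulas

A *chain* is an integer vector $u$ indexed by the edges of $\mathcal M$. Its boundary $\partial u$ is indexed by the vertices. It is a *cycle* if $\partial u=0$.

**Lemma 9.1.** *Cycles $z$ supported on fewer than $L$ edges have signs $h(z)=\pm1$ with two properties. First, $h(\partial q)=(-1)^{b_q}$. Second, $h(z+z')=h(z)h(z')$ whenever the union of the two supports has fewer than $L$ edges.*

*Proof.* In $\mathbb Z^3$, give the edge from $(x,y,z)$ to $(x,y+1,z)$ the sign $(-1)^{\lceil x/L\rceil}$ when $L$ divides $y$. Give all other edges the sign $1$. Call this function $\kappa$. Its product around a square is $-1$ exactly for the lifts of marked squares.

Every non-identity element of $\Gamma$ moves each vertex by distance at least $L$. So, in a set of fewer than $L$ edges of $\mathcal M$, every simple cycle lifts to a closed path. Hence each connected component lifts to $\mathbb Z^3$. Using such a lift $e\mapsto\tilde e$, put $h(z)=\prod_e\kappa(\tilde e)^{z_e}$.

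Two lifts of a component differ by some $g\in\Gamma$. The function $\kappa\cdot(\kappa\circ g)$ has product $1$ around every square, and therefore around every cycle of $\mathbb Z^3$. So $h$ does not depend on the lift. Lifting the union of two supports gives multiplicativity. ∎

For a boundary $c$, let $|c|$ be the least $\ell_1$-norm of a chain with boundary $c$, and fix such a chain $u_c$. Our Hilbert space has an orthonormal basis of vectors $\delta_c$ with $|c|\le m$. Write $\langle X\rangle=\langle\delta_0,X\delta_0\rangle$.

For a chain $u$ on at most four edges, define
$$U^u\delta_c=h(u_c+u-u_{c'})\,\delta_{c'},\qquad c'=c+\partial u,$$
and put $U^u\delta_c=0$ if $|c'|>m$. If $u$ and $v$ are each supported on one edge, Lemma 9.1 gives
$$U^uU^v\delta_c=U^{u+v}\delta_c\qquad\text{whenever }|c+\partial v|\le m.\tag{1}$$

Attach an angle $\theta_e$ to each edge. For an absolutely convergent Fourier series $f=\sum_u\hat f(u)e^{i\langle u,\theta\rangle}$ in at most four angles, put $T(f)=\sum_u\hat f(u)U^u$.

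For a square $q$, let $\Omega_q$ be the set of values of its four angles with $\langle\partial q,\theta\rangle\equiv\pi b_q\pmod{2\pi}$.

**Lemma 9.2.** *If $f$ depends only on the angles of $q$, then $\|T(f)\|\le\max_{\Omega_q}|f|$ and $\operatorname{Re}T(f)\ge\min_{\Omega_q}\operatorname{Re}f$. If $f$ is real, $T(f)$ is Hermitian.*

*Proof.* Give $\Omega_q$ its uniform probability measure. For a chain $u$ on $q$, put $\chi_u=e^{i\langle u,\theta\rangle}$. Its mean is $h(u)$ if $u$ is a cycle, and $0$ otherwise.

Group the indices $c$ into classes modulo boundaries of chains on $q$. In one class fix $c_0$, and write $c=c_0+\partial w_c$ with $w_c$ on $q$. The map
$$\iota\,\delta_c=h(u_{c_0}+w_c-u_c)\,\chi_{w_c}$$
is an isometry from the span of the class into $L^2(\Omega_q)$.

The product $\langle\iota\delta_{c'},\chi_u\,\iota\delta_c\rangle$ vanishes unless $c'=c+\partial u$. In that case it equals $h(u_c+u-u_{c'})$ by Lemma 9.1, since at most $3m+4<L$ edges are involved. So on each class $T(f)=\iota^*f\,\iota$, where $f$ acts by multiplication. The claims follow. ∎

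Let $\gamma=\frac12(\cos\frac\pi{20}+\cos\frac\pi{10})$ and
$$f_{e,a}(\theta)=\exp\!\big(R(\cos(\theta_e-\pi a/10)-\gamma)\big).$$
Assign positive definite matrices to formulas as follows:
$$Z_{P_{e,a}}=T(f_{e,a}),\qquad Z_{\neg P_{e,a}}=T(1/f_{e,a}),\qquad Z_\bot=I,$$
$$Z_{\bigvee\varphi_i}=\sum_iZ_{\varphi_i},\qquad Z_{\bigwedge\varphi_i}=\Big(\sum_iZ_{\varphi_i}^{-1}\Big)^{-1}.$$
Literals over propositions not occurring in $F_L$ also get the matrix $I$.

**Lemma 9.3.** *Every clause $C$ of $F_L$ satisfies $Z_C\ge e^{R/60}I$.*

*Proof.* Both $\cos\frac\pi{20}-\gamma$ and $\gamma-\cos\frac\pi{10}$ exceed $1/60$. Every angle is within $\pi/20$ of some $\pi a/10$. Hence $\sum_af_{e,a}\ge e^{R/60}$.

Now take a negative clause and $\theta\in\Omega_q$. Suppose each $\theta_e$ were at distance less than $\pi/10$ from $\pi a_e/10$. Then $\sum_e(\partial q)_ea_e-10b_q$ would be at distance less than $4$ from a multiple of $20$, contrary to Definition 3.6. Hence $\sum_{e\in q}1/f_{e,a_e}\ge e^{R/60}$ on $\Omega_q$. Apply Lemma 9.2 in both cases. ∎

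### 9.2 The Matrices Almost Commute

A *potential* is a real function $\mu$ on the vertices that changes by at most $1$ along each edge. Put $W_\mu\delta_c=e^{\tau\langle\mu,c\rangle}\delta_c$, and define
$$\|v\|_*=\sup_\mu\|W_\mu v\|,\qquad\|X\|_*=\sup_\mu\|W_\mu XW_\mu^{-1}\|,\qquad|X|_0=\sup_{\|v\|_*\le1}\|Xv\|.$$
The matrix norm $\|\cdot\|_*$ is submultiplicative. Since $\|\delta_0\|_*=1$, we also have
$$|\langle X\rangle|\le|X|_0\le\|X\|\le\|X\|_*,\qquad|AXB|_0\le\|A\|\,|X|_0\,\|B\|_*.\tag{2}$$

**Lemma 9.4.** *If $\|v\|_*\le1$, then $\sum_{|c|>m/2}|v_c|^2\le\varepsilon^2$.*

*Proof.* Let $k=\lfloor m/(16R\ln L)\rfloor$. Choose the values of $\mu$ independently and uniformly from $\{\pm\frac12\}$. Then
$$1\ge\mathbb E\|W_\mu v\|^2=\sum_c|v_c|^2\prod_x\cosh(\tau c_x).$$
As $\cosh\tau\ge e^{\tau^2/3}$, the indices with more than $k$ non-zero entries contribute at most $e^{-k\tau^2/3}$.

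There are at most $(L^3(2m+1))^k\le L^{4k}$ other indices. For each of them, minimum-cost flow duality gives a potential with $\langle\mu,c\rangle=|c|$. So $|v_c|^2\le e^{-\tau m}$ if $|c|>m/2$.

The total is at most $e^{-k\tau^2/3}+L^{4k}e^{-\tau m}=e^{-\Omega(R^5/\ln L)}\le\varepsilon^2$. ∎

**Lemma 9.5.** *If $f$ and $g$ are among the functions $f_{e,a}^{\pm1}$, then $|T(f)T(g)-T(fg)|_0\le e^{O(R)}\varepsilon$.*

*Proof.* Let $f$ and $g$ belong to the edges $e$ and $e'$. Both are bounded by $e^{3R}$ on the strip $|\operatorname{Im}\theta|\le1$. So their $j$-th Fourier coefficients have modulus at most $e^{3R-|j|}$. The difference to be estimated is
$$\sum_{j,k}\hat f(j)\hat g(k)\big(U^{je}U^{ke'}-U^{je+ke'}\big).$$
Each bracket has norm at most $2$. So the terms with $|k|>m/2$ contribute at most $e^{O(R)-m/2}$.

If $|k|\le m/2$, then by (1) the bracket kills every $\delta_c$ with $|c|\le m/2$. By Lemma 9.4, its $|\cdot|_0$-value is at most $2\varepsilon$. Summing proves the lemma. ∎

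A *letter* is a matrix $Z_\varphi^{\pm1}$ with $\varphi$ an $R$-small formula. A *word* is a product of at most $R^2$ letters. Call an invertible matrix $A$ *$\lambda$-good* if $\operatorname{Re}A\ge1/\lambda$ and $\operatorname{Re}A^{-1}\ge1/\lambda$. The second condition is equivalent to
$$\|Av\|^2\le\lambda\operatorname{Re}\langle v,Av\rangle\quad\text{for all }v,\tag{3}$$
and it implies $\|A\|\le\lambda$.

**Lemma 9.6.** *For every letter $A$ and potential $\mu$, the matrix $W_\mu AW_\mu^{-1}$ is $\Lambda$-good. In particular, $\|A\|_*\le\Lambda$.*

*Proof.* Conjugation by $W_\mu$ multiplies $U^{je}$ by $\exp(jt)$, where $t=\tau\langle\mu,\partial e\rangle$ and $|t|\le\tau$. It therefore turns $T(f)$ into $T(f(\cdot-it))$.

For $f=f_{e,a}^{\pm1}$, the shifted exponent has imaginary part of modulus at most $R\sinh\tau<\pi/3$. Its real part has modulus at most $2.2R$. So the shifted function has modulus at most $e^{3R}$ and real part at least $e^{-3R}$. By Lemma 9.2 and (3), every conjugated leaf matrix is $e^{9R}$-good.

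Inversion preserves $\lambda$-goodness. A sum of $\lambda_i$-good matrices is $(\sum_i\lambda_i)$-good, by (3) and the Cauchy–Schwarz inequality. Conjugation commutes with sums and inverses, and an $R$-small formula has at most $e^R$ leaves. ∎

**Lemma 9.7.** *Let $\eta=e^{-R^4/2}$. For every word $X$, permuting its letters changes $\langle X\rangle$ by at most $\eta$, and $\operatorname{Re}\langle X\rangle\ge-\eta$.*

*Proof.* By Lemma 9.5, commutators of leaf matrices have $|\cdot|_0$-value at most $e^{O(R)}\varepsilon$. Commutators are additive in each argument, and $[Y,A^{-1}]=-A^{-1}[Y,A]A^{-1}$. By (2) and Lemma 9.6, each level of a formula multiplies the bound by at most $e^R\Lambda^4$. Applying this to both arguments gives, for all letters $A,B$,
$$|[A,B]|_0\le e^{O(R^2)}\varepsilon.\tag{4}$$

We next pass to square roots. If $A'$ is $\Lambda$-good, then (3) gives $\|(I-A'/\Lambda)v\|^2\le(1-\Lambda^{-2})\|v\|^2$. So, for a letter $A$, the matrix $E=I-A/\Lambda$ satisfies $\|E\|_*\le1-\Lambda^{-2}/2$. Use the binomial series
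$$A^{1/2}=\Lambda^{1/2}\Big(I-\sum_{k\ge1}\beta_kE^k\Big),\qquad\beta_k\ge0,\quad\sum_k\beta_k=1.$$
It gives $\|A^{1/2}\|_*\le2\Lambda^{1/2}$. Since $|[Y,E^k]|_0\le k\|E\|_*^{k-1}|[Y,E]|_0$, it also gives $|[Y,A^{1/2}]|_0\le\Lambda^{O(1)}|[Y,A]|_0$. Hence (4) holds for square roots of letters as well.

Write $X$ as a product of at most $2R^2$ square roots. Any reordering takes $O(R^4)$ adjacent exchanges. By (2), each exchange changes $\langle X\rangle$ by at most $e^{O(R^3)}\varepsilon$. The total change is at most $\eta$. Finally, one reordering has the form $Y^*Y$, and $\langle Y^*Y\rangle\ge0$. ∎

**Lemma 9.8.** *$\langle Z_{P\wedge\neg P}\rangle\le1$ for every proposition $P$.*

*Proof.* Put $A=Z_P$, $B=Z_{\neg P}$ and $Z=(A^{-1}+B^{-1})^{-1}$. Since $B^{-1}-A=B^{-1}(I-BA)$, Lemma 9.5 gives $|B^{-1}-A|_0\le e^{O(R)}\varepsilon$.

The matrix $Y=(A^{-1}+A)^{-1}$ satisfies $0\le Y\le\frac12I$, and $Y-Z=Y(B^{-1}-A)Z$. By (2), $\langle Z\rangle\le\frac12+e^{O(R)}\varepsilon\le1$. ∎

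### 9.3 The Effect of a Reduction

**Lemma 9.9.** *Let $1\le d\le R/4$. If $G$ and $G'$ are $d$-small and there is a $d$-reduction from $G$ to $G'$, then*
$$\langle Z_{G'}\rangle+2\le2^{8d^3}\big(\langle Z_G\rangle+2\big).$$

*Proof.* For a child $v$ of an $\wedge$-node $u$, put $D_v=Z_v^{-1}Z_u$. Then $\sum_vD_v=I$. For any matrices $J_v$ with sum $J$, expansion gives
$$\sum_vJ_v^*Z_vJ_v-J^*Z_uJ=\sum_v(J_v-D_vJ)^*Z_v(J_v-D_vJ)\ge0.\tag{5}$$

A *current* on a formula assigns a matrix to each node, with $I$ at the root. The children of an $\vee$-node receive the matrix of their parent. The matrices of the children of an $\wedge$-node sum to that of their parent. By (5), every current $J$ on $G'$ satisfies
$$Z_{G'}\le\sum_{x\text{ leaf of }G'}J_x^*Z_xJ_x.\tag{6}$$
For a leaf $w$ of $G$, let $M_w$ be the product of the $D_v$ on the path to $w$, with deeper factors on the left. The equality case of (5) gives
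$$Z_G=\sum_{w\text{ leaf of }G}M_w^*Z_wM_w.\tag{7}$$

*A current on $G'$.* For a node $x$ of $G'$, run the decision trees of the $\wedge$-nodes above it, from the root downwards, never repeating a query. For a branch $\omega$ of this combined tree, let $D^\omega$ be the product of the matrices $D_v$ of its answers, with later answers on the left. Let $J_x$ be the sum of $D^\omega$ over the branches on which $x$ is active.

Extending a branch by one query preserves its sum, because $\sum_vD_v=I$. Hence $J$ is a current.

For a literal leaf $x$, extend each of these branches further. First run the tree that outputs a matching leaf $w$ of $G$. Then query the remaining $\wedge$-nodes above $w$. This does not change $J_x$. Each branch now has at most $3d^2$ queries, so there are at most $2^{3d^3}$ branches.

*One branch.* Every branch is consistent with some selector of $G$, so its answers make $w$ active. Thus $D^\omega$ is a reordering of a product $D_1\cdots D_kM_w$, and $Z_x=Z_w$.

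Put $Y=D_{i+1}\cdots D_kM_w$. Let $D',D''$ range over the matrices of the children of the $\wedge$-node to which $D_i$ belongs. Then
$$Y^*Z_wY=\sum_{D',D''}Y^*D'^*Z_wD''Y .$$
Every summand has at most $12d^2+1\le R^2$ letters, so it is a word. By Lemma 9.7,
$$\langle Y^*D_i^*Z_wD_iY\rangle\le\langle Y^*Z_wY\rangle+4^d\eta .$$
Reorder once and remove $D_1,\dots,D_k$ in turn. The total error is at most $(1+3d^24^d)\eta\le1$. By (7),
$$\langle(D^\omega)^*Z_xD^\omega\rangle\le\langle M_w^*Z_wM_w\rangle+1\le\langle Z_G\rangle+1 .$$
If $x$ is labelled $\bot$, the same argument removes all the factors and gives the bound $\langle I\rangle+1=2$.

*Summation.* By Cauchy–Schwarz, $\langle J_x^*Z_xJ_x\rangle\le2^{6d^3}(\langle Z_G\rangle+2)$ for every leaf $x$. There are at most $2^d$ leaves, so (6) proves the lemma. ∎

*Proof of Proposition 6.5.* We may assume $d\le R/4$. By Lemma 9.8, $\langle Z_{G_0}\rangle\le2^d$. The formula $F_L$ is $d$-small, so it has at most $2^d$ clauses. Lemma 9.3 then gives $Z_{F_L}\ge2^{-d}e^{R/60}I$. Applying Lemma 9.9 at most $d$ times, we obtain
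$$2^{-d}e^{R/60}\le2^{8d^4}(2^d+2).$$
Hence $d=\Omega(R^{1/4})=\Omega(L^{1/32})$. ∎
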